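# Iterated Jensen-Tsallis Differences

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Jensen-Tsallis $q$-difference, on which the Tsallis kernels on measures are built, is nonnegative exactly when the Tsallis entropy is $q$-concave. We ask whether this difference is itself $q$-concave, so that the construction can be repeated, and how many repetitions preserve nonnegativity on all finite alphabets. For integer $q\ge2$, all of them do. For every other $q>0$, with arbitrary weights, exactly $\lfloor q\rfloor$ do. With the equal weights $(1/2,1/2)$ of the unweighted kernels, the answer is exponentially larger: for noninteger $q\ge5/2$, it is within absolute constant factors of $\sqrt q\,2^{3q/2}+2^q\log(1/\|q\|)$, where $\|q\|$ is the distance from $q$ to the nearest integer. Thus the index beyond which the $d$-th iterate ($d\ge2$) is always nonnegative equals $d$ for arbitrary weights, and $\frac23\log_2d-\frac13\log_2\log_2d+O(1)$ for equal weights.**

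***Index Terms*—Tsallis entropy, Jensen $q$-difference, $q$-convexity, co-information, critical exponent, hypercontractivity.**

## I. INTRODUCTION

To construct nonextensive kernels on measures, Martins, Aguiar, and Figueiredo [1], [2] introduced $q$-convexity and the associated Jensen $q$-difference. Applied to the Tsallis entropy, this operation yields the Jensen-Tsallis $q$-difference (JTqD), which is nonnegative for $q\ge1$. They went on to study the ordinary convexity of the JTqD. However, the JTqD is again a function of a probability distribution, namely the joint law of a mixture and its label. One may therefore ask whether it is $q$-concave, whether its own $q$-difference is $q$-concave, and so on. *How many times can the Jensen $q$-difference be applied to the Tsallis entropy before a negative value appears?*

The $d$-th iterate is the Tsallis co-information of $d+1$ variables, that is, the central cell of their information diagram [3], [4]. Its nonnegativity for $d=1$ is the subadditivity of Tsallis entropy [5], [6]; upper bounds under independence are given in [7]. For $q=2$, all cells of the diagram are probabilities [8]. In the Shannon case, cells may be negative; their signs have been studied through a finer decomposition in [9].

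The closest earlier result we know is due to Baslingker and Dan [10]. In analogy with the FitzGerald-Horn theorem [11], they prove that every power $\alpha\ge n-1$ of the void functional of a random subset of an $n$-element set is again a void functional. As explained in Section IV, this implies nonnegativity of the $d$-th iterate for $q\ge d+1$, by an argument that fails for $d<q<d+1$.

Working on finite alphabets, we make the following contributions:

- The exact answer for arbitrary weights: for $q>0$, the $d$-th iterate is always nonnegative if and only if $q\ge d$ or $q\in\{2,3,\dots\}$ (Prop. 6). In particular, the JTqD is $q$-concave in the joint law if and only if $q\ge2$.
- A description, in this range of $q$, of how the weighted Jensen-Tsallis kernel depends on which of $d$ attributes are observed (Cor. 7).
- The answer for equal weights, up to absolute constant factors, for all noninteger $q\ge5/2$ (Prop. 8). This is our main result. Concavity and nonnegativity of the entropy alone guarantee only $\lfloor2^{q-1}\rfloor$ iterations (Prop. 10), whereas the true order, for $q$ bounded away from the integers, is $\sqrt q\,2^{3q/2}$.

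## II. TSALLIS ENTROPIES AND JENSEN $q$-DIFFERENCES

Throughout, $q>0$, all alphabets are finite, and $[d]:=\{1,\dots,d\}$. The symbols $c,C$ denote positive absolute constants, which may change between occurrences. We write $\Delta(\mathcal X)$ for the set of probability distributions on $\mathcal X$. The Tsallis entropy is
$$S_q(p):=\frac{1-\sum_xp(x)^q}{q-1},$$
and $S_1$ is the Shannon entropy.

Following [1], a function $\Psi:\Delta(\mathcal X)\to\mathbb R$ is *$q$-concave* if, for all $p,p'$ and $t\in[0,1]$,
$$\Psi(tp+(1-t)p')\ge t^q\Psi(p)+(1-t)^q\Psi(p').$$

We encode weights $\pi_y$ and distributions $p_y$ by the joint law $P(x,y)=\pi_yp_y(x)$. The Jensen $q$-difference of $\Psi$ then becomes a function on $\Delta(\mathcal X\times\mathcal Y)$,
$$(\mathsf T_q\Psi)(P):=\Psi(P_X)-\sum_yP(y)^q\,\Psi(P_{X|y}),\tag{1}$$
where terms with $P(y)=0$ are omitted. By the Jensen $q$-inequality [1, Prop. 6], $\Psi$ is $q$-concave if and only if $\mathsf T_q\Psi\ge0$ for every $\mathcal Y$. The JTqD is $\mathsf T_qS_q$, and it is nonnegative for $q\ge1$ [1, Prop. 13].

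## III. ITERATED $q$-DIFFERENCES

### A. Definitions

**Definition 1 (Iterated JTqD):** The *JTqD of order $d$* is the function $T_q^{(d)}:=\mathsf T_q^dS_q$ on $\Delta(\mathcal X\times\mathcal Y_1\times\dots\times\mathcal Y_d)$. The law of $(X,Y_1,\dots,Y_d)$ is *balanced* if $Y=(Y_1,\dots,Y_d)$ is uniform on $\{\pm1\}^d$.

Balanced laws correspond to using the weights $(1/2,1/2)$ at every step.

**Definition 2 (Depth):** The *depth* $D(q)$ is the supremum of the integers $d\ge0$ such that $T_q^{(j)}(P)\ge0$ for all $j\le d$, all alphabets, and all $P$. The *equal-weight depth* $D_{1/2}(q)$ is defined in the same way, with $P$ restricted to balanced laws.

Clearly $D\le D_{1/2}$. Writing $y_A=(y_i)_{i\in A}$, induction on (1) gives
$$(\mathsf T_q^d\Psi)(P)=\sum_{A\subseteq[d]}(-1)^{|A|}\sum_{y_A}P(y_A)^q\,\Psi(P_{X|y_A}).\tag{2}$$
Put $\lambda:=2^{1-q}$. For balanced $P$, (2) reads
$$(\mathsf T_q^d\Psi)(P)=\sum_{A\subseteq[d]}(-\lambda)^{|A|}\,E\,\Psi(P_{X|Y_A}).\tag{3}$$

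**Proposition 3:** For $d\ge1$, the following are equivalent: (i) $d\le D(q)$; (ii) $T_q^{(d)}\ge0$ on all alphabets; (iii) $T_q^{(d-1)}$ is $q$-concave on all alphabets.

*Proof:* Statements (ii) and (iii) are equivalent by Section II, and (i) implies (ii). If $Y_d=X$, the terms of (2) with $d\in A$ vanish for $\Psi=S_q$. Hence every value of $T_q^{(d-1)}$ is a value of $T_q^{(d)}$, and (ii) implies (i). ∎

### B. Unnormalized Measures and Integer Indices

For a nonnegative measure $\mu$ on a product of $n$ alphabets, define
$$J_q(\mu):=\sum_{B\subseteq[n]}(-1)^{|B|}\sum_{z_B}\mu(z_B)^q,\tag{4}$$
where $\mu(z_B)$ denotes a marginal, and the term $B=\varnothing$ is the $q$-th power of the total mass $|\mu|$. Substituting $S_q$ in (2) gives, for $q\ne1$ and $n=d+1$,
$$(q-1)\,T_q^{(d)}(P)=J_q(P).\tag{5}$$

Call a list of points *scattered* if each of the $n$ coordinates takes at least two values on it.

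**Proposition 4:** For a positive integer $k$, $J_k(\mu)$ is the $\mu^{\otimes k}$-measure of the scattered $k$-tuples. Consequently, $D(k)=\infty$ for integer $k\ge2$.

*Proof:* The sum $\sum_{z_B}\mu(z_B)^k$ is the measure of the $k$-tuples on which all coordinates in $B$ are constant. Apply inclusion-exclusion. ∎

## IV. ARBITRARY WEIGHTS

### A. A Bonferroni Inequality on the Cube

We pass from integer to real indices by means of the following counting inequality. The use of topology to prove Bonferroni-type inequalities goes back to Naiman and Wynn [12].

**Proposition 5:** Let $\kappa\ge n\ge3$ be integers, and let $(z^v)_{v\in V}$ be a finite list of points of $\{0,1\}^n$, with repetitions allowed. Let $s_k$ be the number of $k$-subsets of $V$ that index a scattered list. Then
$$\sum_{k\ge\kappa}(-1)^{k-\kappa}s_k\ge0.$$

*Proof:* Assume $V\ne\varnothing$. The non-scattered subsets of $V$ form a simplicial complex $\Sigma$, the union of the full simplices on the nonempty sets $V_{i,a}=\{v:z_i^v=a\}$. Every nonempty intersection of these simplices is a simplex. By the nerve theorem [13, Thm. 10.6], $\Sigma$ is therefore homotopy equivalent to their nerve.

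Since $V_{i,0}\cap V_{i,1}=\varnothing$, the nerve is a subcomplex of the boundary of the $n$-dimensional cross-polytope, an $(n-1)$-sphere. It is the whole sphere exactly when all $2^n$ points occur in the list. Put $b_k:=\dim\tilde H_{k-2}(\Sigma;\mathbb R)$. Then $b_k=0$ for $k\ge n+2$, while $b_{n+1}$ is $1$ if all points occur and $0$ otherwise.

Consider the relative chain complex of the pair $(2^V,\Sigma)$, graded by cardinality. Its $k$-th space has the scattered $k$-sets as a basis. Its homology there has dimension $b_k$, because $2^V$ is contractible. If $r_k$ is the rank of the boundary map leaving that space, then $s_k=r_k+r_{k+1}+b_k$. Therefore
$$\sum_{k\ge\kappa}(-1)^{k-\kappa}s_k=r_\kappa+b_\kappa-b_{\kappa+1}.$$

This settles the claim unless $\kappa=n$ and all points occur. In that case, choose an $n$-subset of $V$ containing two antipodal points. Since $n\ge3$, deleting some other element leaves a scattered set, so its relative boundary is nonzero. Thus $r_n\ge1=b_{n+1}$. ∎

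### B. The Depth

**Proposition 6 (Depth for arbitrary weights):** If $q\in\{2,3,\dots\}$, then $D(q)=\infty$. For every other $q>0$, $D(q)=\lfloor q\rfloor$. Moreover, $D_{1/2}(q)=D(q)$ for $q<2$.

*Proof:* The first claim is in Prop. 4.

For $q<1$, take $X,Y_1$ to be independent uniform bits. By (3), $T_q^{(1)}=(1-\lambda)S_q(\frac12,\frac12)<0$. For $1\le q<2$, we have $T_q^{(1)}\ge0$, whereas the balanced law with $X=Y_1Y_2$ gives $T_q^{(2)}=(1-2\lambda)S_q(\frac12,\frac12)<0$. This proves all claims for $q<2$. From now on, $q>2$ is not an integer and $\kappa:=\lceil q\rceil$.

*Upper bound.* Let $n=\kappa+1$, and let $\mu$ be the counting measure on the origin and the $n$ unit vectors of $\{0,1\}^n$. Then
$$J_q(\mu)=\sum_B(-1)^{|B|}\big[(n+1-|B|)^q+|B|\big].$$
The terms $|B|$ cancel, leaving the $n$-th forward difference of $x^q$ at $1$. This equals $q(q-1)\cdots(q-\kappa)\,\xi^{q-n}$ for some $\xi>0$, and is negative. By homogeneity and (5), $T_q^{(\kappa)}$ takes a negative value.

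*Lower bound.* By Prop. 3 and (5), it suffices to prove $J_q\ge0$ for $n=\kappa\ge3$.

We first reduce to binary alphabets. Let $\mu^1,\dots,\mu^l$ be the slices of $\mu$ along one coordinate, viewed as measures on the remaining coordinates, and let $\nu^j=\mu^1+\dots+\mu^j$. Then
$$J_q(\mu)=J_q(\nu^l)-\sum_{j=1}^lJ_q(\mu^j)=\sum_{j=2}^l\big[J_q(\nu^j)-J_q(\nu^{j-1})-J_q(\mu^j)\big].$$
Each bracket is $J_q$ of the measure with the two slices $\nu^{j-1},\mu^j$. Repeating this for each coordinate, we may assume that $\mu$ is a nonzero measure on $\{0,1\}^n$.

Next, we use a classical integral representation of powers. Let
$$e_\kappa(x):=\sum_{k\ge\kappa}(-1)^{k-\kappa}\frac{x^k}{k!}=\int_0^x\frac{(x-t)^{\kappa-1}}{(\kappa-1)!}e^{-t}\,dt.$$
For $x>0$ we have $0<e_\kappa(x)\le\min(x^\kappa,x^{\kappa-1})$. By scaling, $\int_0^\infty e_\kappa(\theta x)\theta^{-q-1}d\theta=a_qx^q$ with $0<a_q<\infty$. Inserting this in (4),
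$$a_qJ_q(\mu)=\int_0^\infty\sum_{k\ge\kappa}(-1)^{k-\kappa}\frac{\theta^kJ_k(\mu)}{k!}\,\frac{d\theta}{\theta^{q+1}}.$$
Draw a Poisson number, with mean $\theta|\mu|$, of independent points from $\mu/|\mu|$. By Prop. 4, this list satisfies $Es_k=\theta^kJ_k(\mu)/k!$, and $\sum_kEs_k<\infty$. The integrand is therefore nonnegative by Prop. 5. ∎

To compare with [10], note that
$$J_q(P)=\sum_zP(z)\sum_B(-1)^{|B|}P(z_B)^{q-1},$$
and that $B\mapsto P(z_B)$ is the void functional of $\{i:Z_i\ne z_i\}$, where $Z\sim P$. By [10], each inner sum is nonnegative when $q\ge n$. For $n-1<q<n$, individual inner sums can be negative, as happens at $z=0$ for the uniform law on the origin and the unit vectors. Prop. 6 shows that their average is nonnegative nonetheless.

### C. Consequence for Tsallis Kernels

Let $\mu_1,\mu_2$ be nonzero measures, with normalizations $p_1,p_2$ and relative masses $\pi$. The weighted Jensen-Tsallis kernel $\varphi_q(\mu_1,\mu_2)$ of [1] is $S_q(\pi)$ minus the JTqD of $p_1,p_2$ with weights $\pi$. For measures on a product of $d$ attributes, write $\mu^A$ for the marginal on the attributes in $A$.

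**Corollary 7:** For $d\ge1$, the following are equivalent: (i) $q\ge d$ or $q\in\{2,3,\dots\}$; (ii) for all nonzero $\mu_1,\mu_2$ on any product of $d$ alphabets, there is a random set $R\subseteq[d]$ such that
$$\varphi_q(\mu_1^A,\mu_2^A)=S_q(\pi)\Pr(R\cap A=\varnothing)\quad\text{for all }A\subseteq[d].$$

*Proof:* Let $P(x,y)\propto\mu_x(y)$, $x\in\{1,2\}$. The JTqD is symmetric in its two variables, so the left side is $\eta(A):=\sum_{y_A}P(y_A)^qS_q(P_{X|y_A})$. By Möbius inversion, $R$ exists if and only if, for every $B\subseteq[d]$,
$$\sum_{A\subseteq B}(-1)^{|A|}\eta(B^c\cup A)=\sum_{y_{B^c}}P(y_{B^c})^q\,T_q^{(|B|)}(P_{X,Y_B|y_{B^c}})\ge0.$$
Now apply Prop. 6. For necessity, take $B=[d]$ and note that the counterexamples obtained from the proofs of Props. 3 and 6 have a nonconstant binary $X$. ∎

## V. EQUAL WEIGHTS

### A. Main Result

**Proposition 8 (Depth for equal weights):** There are absolute constants $c,C>0$ such that, for every noninteger $q\ge5/2$,
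$$c\le\frac{D_{1/2}(q)}{\sqrt q\,2^{3q/2}+2^q\log(1/\|q\|)}\le C.$$
The upper bound holds for every noninteger $q>2$.

The proof occupies Subsections B to D. Together with Prop. 6, the result shows that $D_{1/2}(q)=\infty$ only for integer $q\ge2$.

**Corollary 9 (Critical index):** For $d\ge2$, let $q_d$ be the infimum of the numbers $q'$ such that $T_q^{(d)}\ge0$ on all balanced laws, for every $q\ge q'$. Then
$$q_d=\tfrac23\log_2d-\tfrac13\log_2\log_2d+O(1).$$

*Proof:* Appending an independent uniform bit multiplies (3) by $1-\lambda$. Hence, for $q>1$, nonnegativity at order $d$ is equivalent to $d\le D_{1/2}(q)$. Apply the lower bound of Prop. 8 at all nonintegers, Prop. 4 at integers, and the upper bound at half-integers. ∎

For comparison, we record what follows from concavity alone.

**Proposition 10:** Let $q>1$. We have $\mathsf T_q^d\Psi\ge0$ on balanced laws, for every nonnegative concave $\Psi$, if and only if $d\le2^{q-1}$.

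*Proof:* The quantity $E\Psi(P_{X|Y_A})$ is nonnegative and nonincreasing in $A$. Let $u_j$ be its sum over $|A|=j$, multiplied by $\lambda^j$. Then $u_{j+1}\le\lambda\frac{d-j}{j+1}u_j$. If $\lambda d\le1$, (3) is an alternating sum of nonincreasing nonnegative terms, hence nonnegative.

Conversely, take $X=Y$. Let $\Psi(p)$ be the largest mass of a measure dominated by $p$ that is a nonnegative combination of uniform distributions on facets of $\{\pm1\}^d$. This function is concave. It equals $1$ at the uniform distributions on the cube and on its facets, and $0$ at those on smaller faces. Thus (3) equals $1-\lambda d$. ∎

### B. Signed Moments

In the rest of this section, $q>2$ and $Y$ is uniform on $\{\pm1\}^d$. Set
$$\rho:=\frac\lambda{1-\lambda}=\frac1{2^{q-1}-1},\qquad w_A:=(-\rho)^{|A|}(1+\rho)^{d-|A|}.$$
Then $2^{q-2}\le1/\rho\le2^{q-1}$, $\sum_Aw_A=1$, and $\sum_A|w_A|=(1+2\rho)^d$.

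For a function $f\ge0$ on $\{\pm1\}^d$, write $f_A:=E[f(Y)\mid Y_A]$ and
$$\mathcal M(f;z):=\sum_{A\subseteq[d]}w_A\,E[f_A^{\,z}].$$
Complex exponents $z$ will be used only when $f>0$. For balanced $P$, put $f^x(y)=P(x|y)$. Then (3) becomes
$$(q-1)\,T_q^{(d)}(P)=(1-\lambda)^d\sum_x\big(Ef^x-\mathcal M(f^x;q)\big).\tag{6}$$

**Proposition 11:**

(i) If $\mathcal M(f;q)\le Ef$ for all $f:\{\pm1\}^d\to[0,1]$, then $D_{1/2}(q)\ge d$.

(ii) If $D_{1/2}(q)\ge2d$, then $|\mathcal M(f;q)|\le(\max f)^q$ for all $f\ge0$ on $\{\pm1\}^d$.

*Proof:* Part (i) follows from (6), since unused coordinates do not change $\mathcal M$.

For (ii), assume $\max f=1$ by homogeneity, and define $g(y,y')=f(y)f(y')$ on $\{\pm1\}^{2d}$. Then $\mathcal M(g;q)=\mathcal M(f;q)^2$. Give one letter of $\mathcal X$ conditional probability $g$, and each of $k$ further letters probability $(1-g)/k$. By (6), $\mathcal M(g;q)+k^{1-q}\mathcal M(1-g;q)\le1$. Let $k\to\infty$. ∎

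### C. The Lower Bound

Write $f(y)=\sum_B\hat f(B)\prod_{i\in B}y_i$. The Bonami hypercontractive inequality [14, Ch. 9] states that
$$\sum_B\tau^{|B|}\hat f(B)^2\le\|f\|_{1+\tau}^2,\qquad0\le\tau\le1.\tag{7}$$
We also need a crude form of hypercontractivity for the erasure channel; see [15] for sharp results of this kind.

**Proposition 12:** For $q\ge3$ and $f\ge0$,
$$\sum_A|w_A|\,E[f_A^{\,q}]\le(1+2\rho)^d\,\|f\|_2^q.$$

*Proof:* Let $U$ reveal each coordinate of $Y$ independently with probability $\sigma=\rho/(1+2\rho)$. The claim is $\|E[f|U]\|_q\le\|f\|_2$.

For $d=1$, we may take $f(y)=1+ty$ with $t\in[0,1]$. The function $u(t)=\frac12[(1+t)^q+(1-t)^q]$ has $u'(0)=0$ and nondecreasing $u''$. Hence $(u(t)-1)/t^2\le u(1)-1=1/\rho$, and
$$1-\sigma+\sigma u(t)\le1+t^2\le\|f\|_2^q.$$

For general $d$, let $\mathsf K_1$ and $\mathsf K_2$ be the conditional expectation operators acting on the first coordinate and on the others. The case $d=1$, Minkowski's integral inequality, and induction give
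$$\|\mathsf K_1\mathsf K_2f\|_q\le\big\|\|\mathsf K_2f\|_{L^2(y_1)}\big\|_q\le\big\|\|\mathsf K_2f\|_q\big\|_{L^2(y_1)}\le\|f\|_2.\qquad∎$$

Let $\psi(x):=x-x^q$. For $f:\{\pm1\}^d\to[0,1]$ with mean $m$, and $I\subseteq[d]$, define
$$\partial_I(f):=\sum_{A\subseteq I}(-1)^{|I\setminus A|}E\psi(f_A).$$
Collecting the coefficient of each $E\psi(f_A)$ shows that
$$m-\mathcal M(f;q)=\psi(m)+\sum_{I\ne\varnothing}(-\rho)^{|I|}\partial_I(f).\tag{8}$$

The next proposition shows that the first term dominates. Sets $I$ on which $f$ has little Fourier weight are handled by analyticity. The others are charged to a subset that witnesses this weight, in the spirit of switching lemmas [16].

**Proposition 13:** There is an absolute constant $q_0$ such that, if $q\ge q_0$ and $d\le10^{-3}\sqrt q\,\rho^{-3/2}$, then every $f:\{\pm1\}^d\to[0,1]$ with mean $m$ satisfies
$$W(f):=\sum_{I\ne\varnothing}\rho^{|I|}\,|\partial_I(f)|\le\psi(m).$$
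Consequently, $D_{1/2}(q)\ge d$.

*Proof:* The last claim follows from (8) and Prop. 11(i). Set
$$N:=10^{-3}\sqrt{q/\rho},\qquad K:=100N,\qquad\tau:=2K\rho,$$
so that $\rho d\le N$. Choose $q_0\ge4$ such that, for all $q\ge q_0$,
$$N\ge q,\qquad64q^2\tau\le1,\qquad q^2(3/4)^{q-2}\le1.$$

We use induction on $d$, with $q$ fixed. The cases $d=0$ and $m\in\{0,1\}$ are trivial. We have $\psi(m)\ge m(1-m)$ and, by concavity, $0\le E\psi(f_A)\le\psi(m)$. Also, since $Ef_A=m$, adding an affine function to $\psi$ does not change $\partial_I(f)$ for $I\ne\varnothing$.

*Case 1: $m\le e^{-12N/q}$.* Dropping the linear part of $\psi$ gives $|\partial_I(f)|\le\sum_{A\subseteq I}E[f_A^{\,q}]$. By Prop. 12 and $\|f\|_2^2\le m$,
$$W(f)\le\sum_A|w_A|E[f_A^{\,q}]\le e^{2N}m^{q/2}\le e^{2N}m^{1+q/4}\le e^{-N}m\le\psi(m).$$

*Case 2: $m>e^{-12N/q}$.* Define
$$\delta:=\begin{cases}m/4,&m\le1/2,\\ \sqrt{1-m}/(4q),&m>1/2,\end{cases}\qquad a_B:=\frac{K^{|B|}\hat f(B)^2}{\delta^2}.$$
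Call a nonempty set $I$ *large* if $|I|>K/2$. Otherwise, call it *smooth* if $\sum_{\varnothing\ne B\subseteq I}a_B\le1$, and *rough* if this sum exceeds $1$. We bound the three contributions to $W(f)$, using $\binom dj\rho^j\le(eN/j)^j$.

*Large sets.* Since $|\partial_I(f)|\le2^{|I|}\psi(m)$, these contribute at most
$$\psi(m)\sum_{j>K/2}(2eN/j)^j\le\psi(m)\sum_{j\ge1}(4e/100)^j\le\psi(m)/4.$$

*Smooth sets.* Let $j=|I|$ and $r=\sqrt{K/j}\ge\sqrt2$. For $u\in\mathbb C^I$, put $F(u)=\sum_{B\subseteq I}\hat f(B)\prod_{i\in B}u_i$. If all $|u_i|\le r$, the Cauchy-Schwarz inequality gives
$$|F(u)-m|^2\le\delta^2\sum_{\varnothing\ne B\subseteq I}j^{-|B|}\le(e-1)\delta^2<4\delta^2.$$
As $2\delta<m$, the function $\chi(z):=\psi(z)-\psi(m)-\psi'(m)(z-m)$ is analytic on the disc $|z-m|\le2\delta$. There,
$$|\chi(z)|\le2\delta^2q^2(m+2\delta)^{q-2}\le\psi(m),$$
since the middle expression is at most $m^2/8$ if $m\le1/2$, and at most $\sqrt e\,(1-m)/8$ otherwise. By Cauchy's estimates, the coefficient of $u^\alpha$ in $\chi(F(u))$ has modulus at most $\psi(m)r^{-|\alpha|}$.

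For $A\subseteq I$, $f_A$ is the value of $F$ at $u_i=Y_i$ for $i\in A$ and $u_i=0$ for $i\notin A$. Hence $\partial_I(f)$ is the sum of those coefficients for which every $\alpha_i$ is even and positive. Therefore
$$|\partial_I(f)|\le\psi(m)(r^2-1)^{-j}\le\psi(m)(2j/K)^j.$$
Smooth sets thus contribute at most $\psi(m)\sum_{j\ge1}(2e/100)^j\le\psi(m)/4$.

*Rough sets.* Fix $B\ne\varnothing$. For $A\subseteq B$, let $f^{A,y_A}$ be the function of the coordinates outside $B$ obtained by fixing $Y_A=y_A$ and averaging over $Y_{B\setminus A}$. Its mean is $f_A(y_A)$. For $I\supseteq B$,
$$\partial_I(f)=\sum_{A\subseteq B}(-1)^{|B\setminus A|}\,E\,\partial_{I\setminus B}(f^{A,Y_A}).$$
The induction hypothesis, together with the term $I=B$, yields
$$\sum_{I\supseteq B}\rho^{|I\setminus B|}|\partial_I(f)|\le\sum_{A\subseteq B}2E\psi(f_A)\le2^{|B|+1}\psi(m).$$
Multiply the term of each rough $I$ by $\sum_{\varnothing\ne B\subseteq I}a_B>1$ and exchange the sums. Rough sets then contribute at most $2\Lambda\psi(m)$, where
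$$\Lambda:=\sum_{B\ne\varnothing}(2\rho)^{|B|}a_B=\delta^{-2}\sum_{B\ne\varnothing}\tau^{|B|}\hat f(B)^2.$$
If $m>1/2$, then $\Lambda\le\tau\delta^{-2}\operatorname{Var}f\le16q^2\tau\le1/4$. If $m\le1/2$, we use (7) and $\|f\|_{1+\tau}^2\le m^{2/(1+\tau)}\le m^{2-2\tau}$ to get
$$\Lambda\le16(m^{-2\tau}-1)\le16(e^{24\tau N/q}-1)=16(e^{0.0048}-1)<1/4.$$

Adding the three contributions gives $W(f)\le\psi(m)$. ∎

Close to an integer, a perturbation argument does better.

**Proposition 14:** For noninteger $q\ge5/2$,
$$D_{1/2}(q)+1\ge2^{q-4}\log\frac1{3q\|q\|}.$$

*Proof:* Let $k\ge3$ be an integer nearest to $q$, and let $f:\{\pm1\}^d\to[0,1]$ have mean $m$. Put
$$Q(t):=\sum_A(-2^{1-t})^{|A|}E[f_A-f_A^{\,t}],$$
so that $Q(q)=(1-\lambda)^d(m-\mathcal M(f;q))$.

Let $\rho_k=1/(2^{k-1}-1)\le1/3$. On $\{\pm1\}^k$, take $1+\rho_k$ times the uniform law and subtract $\rho_k$ times the uniform law on the two constant strings. The result is the uniform law on the nonconstant strings. Draw $Y^1,\dots,Y^k\in\{\pm1\}^d$ by using this law independently in each coordinate. Expanding the product measure gives
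$$Q(k)=(1-2^{1-k})^d\Big(m-E\prod_{l=1}^kf(Y^l)\Big).$$
The expectation is at most
$$Ef(Y^1)f(Y^2)=\sum_B(-\rho_k)^{|B|}\hat f(B)^2\le m^2+m(1-m)/9.$$
Since $2^{1-k}\le\min(1/4,2\lambda)$, it follows that $Q(k)\ge\frac89e^{-4\lambda d}m(1-m)$.

For $t$ between $q$ and $k$, we have $2\le t\le2q$ and $2^{1-t}\le2\lambda$. On $[0,1]$, moreover, $x-x^t\le tx(1-x)$ and $x^t\log(1/x)\le x(1-x)$. Hence
$$|Q'(t)|\le m(1-m)\sum_A(2\lambda)^{|A|}(1+t|A|)\le2q\,e^{4\lambda d}\,m(1-m).$$
Thus $Q(q)\ge0$ whenever $3q\|q\|e^{8\lambda d}\le1$. Apply Prop. 11(i). ∎

*Proof of the lower bound in Prop. 8:* Prop. 13 for $q\ge q_0$, and $D_{1/2}(q)\ge D(q)\ge2$ for all $q\ge5/2$, give $D_{1/2}(q)\ge c\sqrt q\,2^{3q/2}$. Combining this with Prop. 14,
$$2^q\log(1/\|q\|)\le16(D_{1/2}(q)+1)+2^q\log(3q)\le CD_{1/2}(q).\qquad∎$$

### D. The Upper Bound

Let $q>2$ be a noninteger, and put $\ell:=d\log(1+2\rho)$. Then $\sum_A|w_A|=e^\ell$, and $\ell\ge\rho d$ because $\rho<1$.

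We first show that nonnegativity of the iterates controls moments of complex order. We then exhibit a function with a complex moment close to the trivial bound $e^\ell$.

**Proposition 15:** Suppose $D_{1/2}(q)\ge2d$ and $\ell\ge1$. Let $L,\omega\ge1$ and $\zeta=-\frac12+i\omega$. Then every $h:\{\pm1\}^d\to[1/L,\,L+1/L]$ satisfies
$$|\mathcal M(h;\zeta)|\le\|q\|^{-1}e^{\pi\omega}(q\ell L)^{Cq}.$$

*Proof:* For $\operatorname{Re}s\ge0$, let
$$\Phi(s):=\sum_Aw_A\,E[(h_A-1/L+s)^q].$$
The ratio $\Phi(s)/(L+s)^q$ is continuous on this half-plane, analytic in its interior, and bounded in modulus by $e^\ell$. On the positive axis it is bounded by $1$, by Prop. 11(ii). The three-lines theorem, in the variable $\log s$, bounds it by $e^{2\ell|\arg s|/\pi}$.

Let $t\ge1/L$. On the circle $|s-t|=t/(2\ell)$ we have $|\arg s|\le\pi/(4\ell)$, and so $|\Phi(s)|\le2(L+2t)^q\le2(3L^2t)^q$. Put $j=\lceil q\rceil+1$ and $\gamma=j-q\in(1,2)$. Cauchy's estimate gives
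$$|\Phi^{(j)}(t)|\le H\,t^{-\gamma},\qquad H:=2\,j!\,(2\ell)^j(3L^2)^q.\tag{9}$$
On the other hand, with $(q)_j:=q(q-1)\cdots(q-j+1)$,
$$\Phi^{(j)}(s+1/L)=(q)_j\sum_Aw_A\,E[(h_A+s)^{-\gamma}].\tag{10}$$

For $x>0$, Euler's beta integral reads
$$\int_0^\infty(x+s)^{-\gamma}s^{\gamma+\zeta-1}ds=\mathrm B(\gamma+\zeta,-\zeta)\,x^\zeta.$$
Integrating (10) against $s^{\gamma+\zeta-1}$ and using (9), we obtain
$$|(q)_j\,\mathrm B(\gamma+\zeta,-\zeta)\,\mathcal M(h;\zeta)|\le H\,\mathrm B(\gamma-\tfrac12,\tfrac12)\sqrt L\le\pi H\sqrt L.$$
Finally, $|(q)_j|\ge\|q\|/2$, and Stirling's formula gives $|\mathrm B(\gamma+\zeta,-\zeta)|\ge ce^{-\pi\omega}$, uniformly for $\gamma\in[1,2]$ and $\omega\ge1$. The claim follows because $j\le2q$. ∎

**Proposition 16:** Let $0<\beta\le1/2$, and set
$$v:=\beta^2d,\qquad\omega:=\frac{2\pi}{\log\frac{1+\beta}{1-\beta}},\qquad L:=14\,\omega\,e^{9v}.$$
Then $1\le\omega\le\pi/\beta$, and there is $h:\{\pm1\}^d\to[1/L,\,L+1/L]$ such that, for $\zeta=-\frac12+i\omega$,
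$$|\mathcal M(h;\zeta)|\ge\tfrac12e^{\ell-2v}.$$

*Proof:* The bounds on $\omega$ follow from $2\beta\le\log\frac{1+\beta}{1-\beta}\le\log3$.

Let $g(y)=\prod_l(1+\beta y_l)$. Since $g_A=\prod_{l\in A}(1+\beta Y_l)$,
$$\mathcal M(g;\zeta)=\big(1+\rho-\rho\,E(1+\beta Y_1)^\zeta\big)^d.$$
By the choice of $\omega$, both numbers $(1\pm\beta)^{i\omega}$ equal $-e^{i\vartheta}$, where $\vartheta=\frac\omega2\log(1-\beta^2)$ satisfies $|\vartheta|\le2\pi\beta/3$. Thus $\cos\vartheta\ge1-3\beta^2>0$. Also $E(1+\beta Y_1)^{-1/2}\ge1$, so the base has real part at least
$$1+2\rho-3\rho\beta^2\ge(1+2\rho)(1-\beta^2).$$
Hence $|\mathcal M(g;\zeta)|\ge e^{\ell-2v}$.

Now let $h:=\min(g,L)+1/L$. We have
$$Eg^4=(1+6\beta^2+\beta^4)^d\le e^{7v},\qquad Eg^{-3}=\Big(\frac{1+3\beta^2}{(1-\beta^2)^3}\Big)^d\le e^{7v}.$$
Since $h\ge\min(g,1)$ and $|g-h|\le(g^2+1)/L$, it follows that $Eh^{-3}\le2e^{7v}$ and $\|g-h\|_2\le2e^{7v/2}/L$.

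For $a,b>0$, we have $|a^\zeta-b^\zeta|\le2\omega|a-b|(a^{-3}+b^{-3})^{1/2}$. The Cauchy-Schwarz and conditional Jensen inequalities then give, for every $A$,
$$E|g_A^{\,\zeta}-h_A^{\,\zeta}|\le2\omega\|g-h\|_2\,(Eg^{-3}+Eh^{-3})^{1/2}\le\frac{7\omega e^{7v}}L=\tfrac12e^{-2v}.$$
Summing against $|w_A|$ yields $|\mathcal M(g;\zeta)-\mathcal M(h;\zeta)|\le\frac12e^{\ell-2v}$. ∎

*Proof of the upper bound in Prop. 8:* Suppose $2d\le D_{1/2}(q)$ and $\ell\ge1$. By Props. 15 and 16, there is an absolute constant $C_1\ge1$ such that, for every $\beta\in(0,1/2]$,
$$\ell\le\pi\omega+\log(1/\|q\|)+C_1q\big(v+\log(q\ell\omega)\big).$$
Choose $\beta^2=\rho/(4C_1q)$. Then $C_1qv=\rho d/4\le\ell/4$ and $\omega\le C\sqrt{q/\rho}$. Furthermore,
$$C_1q\log\ell\le\ell/4+C_1q\log(4C_1q),\qquad q\log\omega\le\omega+q\log q,$$
and $q\log q\le C\sqrt{q/\rho}$. Therefore
$$\rho d\le\ell\le C\big(\sqrt{q/\rho}+\log(1/\|q\|)\big).$$
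This bound also holds if $\ell<1$. Since it applies to every integer $d\le D_{1/2}(q)/2$, and $1/\rho\le2^{q-1}$, the proof is complete. ∎

## VI. CONCLUSION

The condition $q\ge1$ for nonnegativity of the JTqD is the first of a sequence of thresholds. With arbitrary weights, the $d$-th iterate is nonnegative exactly for $q\ge d$ and for integer $q\ge2$. In this range, the normalized value of the weighted Jensen-Tsallis kernel on a subset of $d$ attributes is the probability that this subset misses a random set.

With equal weights, every noninteger index still fails eventually. For $q\ge5/2$ bounded away from the integers, the first failure occurs at order $\Theta(\sqrt q\,2^{3q/2})$. We have not determined the best constants in this estimate, and we claim no matching lower bound as $q$ decreases to $2$.

## REFERENCES

[1] A. F. T. Martins, P. M. Q. Aguiar, and M. A. T. Figueiredo, "Tsallis kernels on measures," in *Proc. IEEE Information Theory Workshop*, 2008.

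[2] A. F. T. Martins, P. M. Q. Aguiar, and M. A. T. Figueiredo, "Nonextensive generalizations of the Jensen-Shannon divergence," arXiv:0804.1653, 2008.

[3] R. W. Yeung, "A new outlook on Shannon's information measures," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[4] L. Lang, P. Baudot, R. Quax, and P. Forré, "Information decomposition diagrams applied beyond Shannon entropy: A generalization of Hu's theorem," arXiv:2202.09393, 2022.

[5] Z. Daróczy, "Generalized information functions," *Information and Control*, vol. 16, 1970.

[6] S. Furuichi, "Information theoretical properties of Tsallis entropies," *J. Math. Phys.*, vol. 47, 2006.

[7] V. Vilasini and R. Colbeck, "Analysing causal structures using Tsallis entropies," arXiv:1907.02551, 2019.

[8] D. Ellerman, "Logical information theory: New logical foundations for information theory," *Logic J. IGPL*, vol. 25, 2017.

[9] K. J. A. Down and P. A. M. Mediano, "A logarithmic decomposition and a signed measure space for entropy," arXiv:2409.03732, 2024.

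[10] J. Baslingker and B. Dan, "Partial divisibility of random sets and powers of completely monotone functions," arXiv:2312.02766, 2023.

[11] C. H. FitzGerald and R. A. Horn, "On fractional Hadamard powers of positive definite matrices," *J. Math. Anal. Appl.*, vol. 61, 1977.

[12] D. Q. Naiman and H. P. Wynn, "Abstract tubes, improved inclusion-exclusion identities and inequalities and importance sampling," *Ann. Statist.*, vol. 25, 1997.

[13] A. Björner, "Topological methods," in *Handbook of Combinatorics*. Elsevier, 1995.

[14] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[15] C. Nair and Y. N. Wang, "Evaluating hypercontractivity parameters using information measures," in *Proc. IEEE Int. Symp. Information Theory*, 2016.

[16] J. Håstad, "Almost optimal lower bounds for small depth circuits," in *Proc. ACM Symp. Theory of Computing*, 1986.
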